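# Nearly Quadratic Time–Space Tradeoffs for Radix Conversion and for Compression by Abstract Numeration Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstract numeration system (ANS) numbers the strings of a regular language in radix order, and Sin'ya proposed to compress text by converting from one ANS to another. We study the time $T$ that such a conversion needs on strings of length $n$ with $S$ bits of memory, $\log n\le S\le n$, when the input may be read in any order and the output is written sequentially. We prove that: 1) converting an integer between multiplicatively independent bases, such as decimal and binary, requires $T=\Omega(n(n/S)^{1-\varepsilon})$ for every $\varepsilon>0$, even with randomization; 2) the same bound holds from any ANS of exponential growth to any ANS whose growth rate is a Pisot or Salem number, if the compression ratio is irrational; and 3) conversion from an arbitrary ANS to an integer base obeys a decidable dichotomy. Either branching programs perform it in linear time and logarithmic space, or the same lower bound holds, and branching programs match it up to the $\varepsilon$.

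## 1 Introduction

A string of a known language can be compressed by replacing it with its rank, as proposed by Goldberg and Sipser [9]. For a regular language, ranking is the *abstract numeration system* (ANS) of Lecomte and Rigo [11]. Sin'ya [14] turned this into a compression method, the *base conversion*, which sends the $i$-th string of a regular language $L$ to the $i$-th string of another, $L'$. For languages of exponential growth he showed that its compression ratio is $\log\operatorname{ind}(L)/\log\operatorname{ind}(L')$, where $\operatorname{ind}$ is the growth rate. His algorithms handle integers as long as the text itself, and he introduced a block-based variant to avoid them. This leaves open whether the exact conversion can be both fast and small in memory.

The question already arises for ordinary radix conversion. It can be done in quasi-linear time [4, §1.7], and it can be done in logarithmic space [10]. For multiplicatively independent bases, Cobham's theorem [5] excludes finite transducers, and Machida and Shibakov [12] exclude pushdown automata for a floating-point version. We know of no earlier superlinear time bound for machines with random access to the input, even in logarithmic space. Codes that need not preserve order behave differently: they can be almost optimally short and still be decoded locally [6, 16].

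Nearly quadratic time–space tradeoffs are known for integer multiplication [1], by the method of Borodin and Cook [3]. There, one may choose the factors. In conversion from base 3 to base 2 the factors are the fixed numbers $3^p$, whose binary digits are poorly understood. Stewart's theorem [15], for instance, guarantees only about $\log p/\log\log p$ nonzero digits.

This paper has three main results. All concern algorithms that write their output sequentially.

First, we prove $T=\Omega(n(n/S)^{1-\varepsilon})$ for every base conversion with an irrational compression ratio, provided that $\operatorname{ind}(L)>1$ and $\operatorname{ind}(L')$ is a Pisot or Salem number (see Theorem 1, §5.3).

Second, for an integer target base we classify all ANSs. The product $TS$ for branching programs is either $O(n\log n)$ or $n^{2-o(1)}$, and one can decide which (see Table 1, §3, and Theorem 2, §5.3).

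Third, we obtain the tradeoff for radix conversion, up to $\varepsilon$ in the exponent (see Corollary 1, §5.3).

The lower bound charges each read to a pair consisting of an input block and an output window, in the spirit of the overlap arguments for on-line multiplication [13]. A pair that receives few reads yields a very good Diophantine approximation. The main work, in §4, is to show that many pairs admit no such approximation.

## 2 Preliminaries

Logarithms are to base 2. Two nonzero numbers $\alpha,\beta$ are *independent* if $\alpha^k\beta^l=1$ with $k,l\in\mathbb Z$ implies $k=l=0$. A real algebraic integer $\beta>1$ is a *Pisot or Salem number* if its other conjugates have modulus at most 1. This includes the integers $b\ge2$.

### 2.1 Abstract numeration systems

An ANS $\mathcal S=(L,A,<)$ consists of an infinite regular language over an ordered alphabet. List $L$ by length, and lexicographically within each length. Then $\operatorname{val}_{\mathcal S}(w)$ is the number of strings before $w$, and $\operatorname{rep}_{\mathcal S}$ is the inverse map. The *base conversion* from $\mathcal S$ to $\mathcal S'=(L',A',<')$ is $\operatorname{rep}_{\mathcal S'}\circ\operatorname{val}_{\mathcal S}$. The usual base $b$ is an ANS, denoted by $\mathcal S_b$.

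Fix a trim deterministic automaton for $L$, with adjacency matrix $\mathbf M$ and accepting column vector $\mathbf V_F$. The *index* $\operatorname{ind}(L)$ is the spectral radius of $\mathbf M$. By the Perron–Frobenius theorem, each eigenvalue of this modulus is $\operatorname{ind}(L)$ times a root of unity. Let $C_L^{\le}(n)$ count the strings of $L$ of length at most $n$. If $\operatorname{ind}(L)>1$, then [14, Lemma 2]
$$\log C_L^{\le}(n)=n\log\operatorname{ind}(L)+O(\log n).\tag{1}$$

Let $u_s(i)$ be the number of strings of length $i$ accepted from the state $s$. For a string $x$ readable from $s$, let the row vector $\mathbf n_{s,x}$ count, according to their end states, the strings of length $|x|$ that are readable from $s$ and smaller than $x$. Put $G_{s,x}(i)=\mathbf n_{s,x}\mathbf M^i\mathbf V_F$. If $x$ leads from $s$ to $s'$, then
$$\mathbf n_{s,xy}=\mathbf n_{s,x}\mathbf M^{|y|}+\mathbf n_{s',y}.\tag{2}$$
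We number positions from the right. If $w=a_{n-1}\cdots a_0\in L$ and $a_i$ is read in the state $s_i$, then
$$\operatorname{val}_{\mathcal S}(w)=C_L^{\le}(n-1)+\sum_{i<n}G_{s_i,a_i}(i).\tag{3}$$

The *roots* of an integer linear recurrence sequence are the nonzero zeros of its minimal polynomial. They are algebraic integers, and they are closed under conjugation.

**Definition 1.** A *switch* of length $t\ge1$ is a tuple $(s,x_0,x_1,z)$, where $x_0$ and $x_1$ have length $t$ and lead from $s$ to $s$, and $z$ is accepted from $s$. Its *roots* are those of its *weight sequence*
$$g(i)=G_{s,x_1}(|z|+ti)-G_{s,x_0}(|z|+ti).$$
The ANS is *$b$-aligned* if no switch has a root independent of $b$.

The roots of a switch are $t$-th powers of eigenvalues of $\mathbf M$. Fix a string $y$ leading from the initial state to $s$. For $\omega\in\{0,1\}^N$ put $w(\omega)=y\,x_{\omega_{N-1}}\cdots x_{\omega_0}\,z$. By (2) and (3),
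$$\operatorname{val}_{\mathcal S}(w(\omega))=\operatorname{val}_{\mathcal S}(w(0\cdots0))+\sum_{i<N}\omega_i\,g(i).\tag{4}$$

**Lemma 1.** (i) *If $\operatorname{ind}(L)>1$, some switch has the root $\operatorname{ind}(L)^t$, where $t$ is its length.*

(ii) *If $\alpha$ is a root of a switch of length $t$, then $\alpha^k$ is a root of a switch of length $kt$ for every large prime $k$.*

*Proof.* (i) Take $s$ in a strongly connected component (SCC) of spectral radius $\lambda=\operatorname{ind}(L)$. Since $\lambda>1$, there are two loops $x_0<x_1$ at $s$ of some common length $t$. For any $z$ accepted from $s$,
$$g(i)\ge u_s(|z|+ti)\ge(\mathbf M^{ti})_{ss}=\Omega(\lambda^{ti}).$$
The generating function of $g$ thus has nonnegative coefficients and radius of convergence $\lambda^{-t}$. By Pringsheim's theorem, $\lambda^t$ is a root.

(ii) The switch $(s,x_0^k,x_0^{k-1}x_1,z)$ has the weight sequence $g(ki)$. For a large prime $k$, distinct roots of $g$ have distinct $k$-th powers, so nothing cancels. ∎

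**Example 1.** Consider the two examples of [14]. All eigenvalues for $\{a,b\}^*\{c,d\}^*\{e,f\}^+$ equal 2, so this language is 2-aligned. The index of $\{a,ba\}^*$ is the golden ratio, so by Lemma 1 it is not $b$-aligned for any $b$.

**Example 2.** The language $\{0,2,3,4\}^*1\{0,1,2\}^*$ has index 4. The switch with $x_0=2$, $x_1=3$ and $z=1$ has $g(i)=4^{i+1}-3^{i+1}$. The language is therefore not 2-aligned, although its index is a power of 2.

### 2.2 Branching programs

Inputs have length at most $n$ and are padded with blanks.

**Definition 2** (cf. [3])**.** A *branching program* is a directed acyclic graph with a start node and two kinds of nonterminal nodes. A *read* node names an input position and has one outgoing edge for each possible symbol. A *write* node appends a fixed symbol to the output and has one outgoing edge. The program has *space* $S$ if it has at most $2^S$ nodes, and *time* $T$ if every path has at most $T$ reads.

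A *randomized program* for a conversion is a probability distribution on such programs that gives the correct output with probability at least $1/2$ on each $w\in L$ with $|w|\le n$.

Consider a Turing machine or a random access machine with read-only input, write-only one-way output, $S\ge\log n$ bits of memory and time $T\le n^2$. Its configurations, together with a step counter, form a program of space $O(S)$ and time $T$. Our lower bounds therefore apply to these machines. Our upper bounds use precomputed constants and are claimed only for branching programs.

### 2.3 Heights

Let $K$ be a number field, with absolute values $\|\cdot\|_v$ normalized as for the absolute height, so that the product formula holds. Let $\Sigma$ be a finite set of $\sigma$ places, including the archimedean ones. Take it large enough that the ring $\mathcal O$ of $\Sigma$-integers is a principal ideal domain. For a nonzero $X\in\mathcal O^k$, including the case $k=1$, put
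$$\nu(X)=\sum_{v\in\Sigma}\log\max_i\|X_i\|_v\ \ge 0.$$
If the coordinates of $X$ are coprime, this is the logarithmic projective height. Also $\nu(aX)=\nu(a)+\nu(X)$. Dividing by common factors therefore puts Facts 2 and 3 in the forms below.

**Fact 1** (Dirichlet's unit theorem)**.** *The vectors $(\log\|u\|_v)_{v\in\Sigma}$ with $u\in\mathcal O^\times$ form a lattice of full rank in the hyperplane of sum zero. Only roots of unity give the zero vector.*

**Fact 2** (Evertse [8, Theorem 1])**.** *For $k\ge2$ and $0<\eta<1$ there is a constant $C$ with the following property. If $X\in\mathcal O^k$ has sum zero and no nonempty proper subsum is zero, then*
$$\sum_i\nu(X_i)\ge(1-\eta)\,\nu(X)-C.$$

**Fact 3** (Bombieri and Vaaler [2])**.** *For a nonzero $a\in\mathcal O^k$, the space $\{c\in K^k:\sum_ic_ia_i=0\}$ has a basis $c^{(1)},\dots,c^{(k-1)}\in\mathcal O^k$ with $\sum_j\nu(c^{(j)})\le\nu(a)+C$, where $C$ depends only on $K$ and $k$.*

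Fact 2 rests on the Subspace Theorem and is ineffective. So are the constants in our lower bounds.

## 3 Algorithms for ANSs in small space

This section proves the upper bounds in Table 1.

**Table 1.** Conversion from $\mathcal S$ to $\mathcal S_b$ on branching programs, for $\log n\le S\le n$.

| | Space | Time, upper bound | Time, lower bound |
|---|---|---|---|
| $b$-aligned | $O(\log n)$ | $O(n)$ | — |
| not $b$-aligned | $O(S)$ | $O(n^2/S)$ | $\Omega(n(n/S)^{1-\varepsilon})$ |

We begin with a standard treatment of carries.

**Lemma 2.** *Fix an integer $D\ge1$, and let $B>1$ be a power of $b$. Let $V$ be an integer with $0\le DV<B^m$ and $DV\equiv\sum_{j<m}c_jB^j\pmod{B^m}$, where $0\le c_j<B^2$. Given $c_{m-1},\dots,c_0$ in this order, one can write $V$ in base $b$ using $O(\log B+\log m)$ bits of memory.*

*Proof.* Write $c_j=l_j+Bh_j$ with $0\le l_j,h_j<B$, and put $d_j=l_j+h_{j-1}\le2B-2$, where $h_{-1}=0$. All carries in $\sum d_jB^j$ are 0 or 1. The carry out of position $j$ is determined by $d_j$ unless $d_j=B-1$, in which case it equals the incoming carry.

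Keep the last value different from $B-1$ and count the values $B-1$ after it. The next different value, or the end of the input, settles all these digits. Pass the resulting digits of $DV$ to a long division by $D$, and suppress leading zeros. ∎

**Proposition 1.** *For every ANS and $\log n\le S\le n$, conversion to $\mathcal S_b$ has a program of space $O(S)$ and time $O(n^2/S)$.*

*Proof.* Take $B=b^{\lceil S\rceil+1}\ge n+1$. Formula (3) has at most $n+1$ nonnegative terms, each with $O(n/S)$ digits in base $B$. These digits can be built into the program. Once $|w|$ is known, one scan of $w$ finds the sum $c_j<B^2$ of the $j$-th digits of all terms. Apply Lemma 2. ∎

**Proposition 2.** *It is decidable whether an ANS is $b$-aligned. If it is, conversion to $\mathcal S_b$ has a program of space $O(\log n)$ and time $O(n)$.*

*Proof.* Call a nonzero eigenvalue of $\mathbf M$ *foreign* if it is independent of $b$. This can be tested, since the norm of $\lambda$ determines the only possible ratio $e/k$ in $\lambda^k=b^e$. Foreign eigenvalues are closed under conjugation. Hence the spectral projection $\Pi$ onto their generalized eigenspaces is a rational matrix. Put $H_{s,x}(i)=\mathbf n_{s,x}\mathbf M^i\Pi\mathbf V_F$. We claim that being $b$-aligned is equivalent to the following condition.

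> (∗) If $x$ and $x'$ have equal length and lead from $s$ to the same state $s'$ in the SCC of $s$, and $u_{s'}(i)>0$, then $H_{s,x}(i)=H_{s,x'}(i)$.

If (∗) holds, the foreign eigenvalues contribute nothing to any weight sequence, so the ANS is aligned.

Conversely, let the ANS be aligned, and let $x\ne x'$ and $i$ be as in (∗). Choose $y$ leading from $s'$ to $s$, and $z$ of length $i$ accepted from $s'$. Put $t=|xy|$. By (2), the switch $(s,x'y,xy,xz)$ has weights
$$g(k)=(G_{s,x}-G_{s,x'})(i+t(k+1)).$$
The sequence $(H_{s,x}-H_{s,x'})(i+tk)$, $k\ge0$, is an exponential polynomial whose bases are independent of $b$. For large $k$ it is exactly the part of $g(k-1)$ having such bases. It thus vanishes identically, and $k=0$ gives (∗).

For given $s$ and $s'$, condition (∗) says that the span of the differences $\mathbf n_{s,x}-\mathbf n_{s,x'}$ annihilates the span of the relevant vectors $\mathbf M^i\Pi\mathbf V_F$. The second span is computable, because $i$ ranges over an ultimately periodic set. For the first, keep the span of the vectors $(1,\mathbf n_{s,x},\mathbf n_{s,x'})$ for each pair of end states. Appending a pair of symbols acts linearly by (2), so these spans can be enlarged until they stabilize. This proves decidability.

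Now assume (∗). The *skeleton* of $w$ consists of its length, its final state, and the positions and transitions at which its run changes SCC. It has $O(\log n)$ bits. By (2) and (∗), the sum $\sum_iH_{s_i,a_i}(i)$ depends only on the skeleton.

Choose $\pi\ge1$ so that the $\pi$-th power of every nonzero, nonforeign eigenvalue is $b^e$ for some integer $0\le e\le E$. Splitting the sequences $G_{s,a}-H_{s,a}$ modulo $\pi$, we obtain from (3)
$$D\operatorname{val}_{\mathcal S}(w)=c+\sum_{e=0}^{E}\sum_{i<|w|}P_e(s_i,a_i,i)\,b^{e\lfloor i/\pi\rfloor}.$$
Here $D$ is a fixed denominator, the integer $c$ depends only on the skeleton, and the $P_e$ are integers of modulus $n^{O(1)}$. The initial terms caused by the eigenvalue 0 are included in $e=0$.

Let $B=b^k$, where $k$ is a large constant times $\lceil\log n\rceil$. Assign each term of the double sum to the column $j=\lfloor e\lfloor i/\pi\rfloor/k\rfloor$. The double sum becomes $\sum_{j<m}c'_jB^j$ with $|c'_j|\le U:=\lceil B^2/4\rceil$, where $m=O(n)$ is chosen so that $D\operatorname{val}_{\mathcal S}(w)<B^m$.

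A first scan finds the skeleton and the total for $e=0$. After that, one head for each $e\ge1$ moves once from left to right, tracking the state. Together the heads produce $c'_{m-1},\dots,c'_0$. Add to $c'_j$ both $U$ and the $j$-th base-$B$ digit of $(c-U\sum_{l<m}B^l)\bmod B^m$, which is built into the program. The resulting numbers lie in $[0,B^2)$, and Lemma 2 applies. ∎

## 4 Approximations along two independent bases

Throughout this section, $\alpha,\beta\in\mathbb C$ are independent algebraic integers. We assume that $\beta>1$ is real, that $|\alpha|>1$, and that $\alpha$ has maximal modulus among its conjugates. Put $K=\mathbb Q(\alpha,\beta)$ and $\theta=\log|\alpha|/\log\beta$. Choose $\Sigma$ as in §2.3, such that $\alpha$ and $\beta$ are units of $\mathcal O$. Implied constants may depend on these data, and subscripts show any further dependence.

### 4.1 Counting good approximations

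The first lemma says that $k$ different approximations, with denominators that are nearly units, must share the available height among them.

**Lemma 3.** *Let $k\ge2$, $\ell\ge1$, $r\in\mathbb R$, and $\chi_v\in K$ for $v\in\Sigma$. Let $a,y\in\mathcal O^k$, where $a_i\ne0$, $\nu(a_i)\le\ell$, and the quotients $y_i/a_i$ are pairwise distinct. Suppose that $\log\|a_i\chi_v-y_i\|_v\le-r$ for all $i$ and all $v\in\Sigma$. Then*
$$\sigma r\le(\sigma+3)\,\nu(a)/k+O_k(\ell).$$

*Proof.* Write $a_J$ for the subvector indexed by $J$. Among the sets with $|J|\ge2$, choose one that minimizes
$$\mu=\frac{\nu(a_J)}{|J|+\sigma}.$$
Then $0\le\mu\le\nu(a)/k$. We first show that every nonzero $c\in\mathcal O^J$ with $\sum c_ia_i=0$ satisfies
$$\nu(c)\ge(1-1/k)\mu-O_k(\ell).\tag{5}$$

Let $I$ be a minimal nonempty subset of the support of $c$ with $\sum_{i\in I}c_ia_i=0$. Then $|I|\ge2$. Put $m_v=\log\max_{i\in J}\|c_i\|_v$. For $i\in I$ we have $0\le\nu(c_i)\le\nu(c)$, and hence
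$$\log\|c_i\|_v\ge-\sum_{v'\in\Sigma\setminus\{v\}}m_{v'}=m_v-\nu(c).$$
So $X=(c_ia_i)_{i\in I}$ satisfies $\nu(X)\ge\nu(a_I)-\sigma\nu(c)$. Fact 2 with $\eta=1/k$ and the minimality of $\mu$ give
$$|I|(\nu(c)+\ell)\ge(1-1/k)\,\mu\,(|I|+\sigma)-\sigma\nu(c)-O_k(1).$$
This implies (5).

Fact 3 gives a basis of $|J|-1$ such vectors $c$, with total height at most $\mu(|J|+\sigma)+O_k(1)$. Applying (5) to all but one of them shows that every basis vector satisfies
$$\nu(c)\le\mu(|J|+\sigma)-(|J|-2)(1-1/k)\mu+O_k(\ell)\le(\sigma+3)\mu+O_k(\ell).$$
Since $y_J$ is not a multiple of $a_J$, some basis vector has $\Gamma=\sum c_iy_i\ne0$. For every $v$ we can write $\Gamma=\sum c_i(y_i-a_i\chi_v)$. Therefore $0\le\nu(\Gamma)\le\nu(c)-\sigma r+O_k(1)$, which proves the lemma. ∎

From now on, let $\Sigma_1$ be the set of archimedean places given by embeddings of $K$ that fix $\beta$. Put $\chi_v=1$ for $v\in\Sigma_1$, and $\chi_v=0$ otherwise. For $\zeta=(p,q)\in\mathbb R^2$ define
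$$\varphi_v(\zeta)=p\log\|\alpha\|_v-q\log\|\beta\|_v.$$
These linear forms sum to zero over $\Sigma$. By Fact 1 and independence, they have no common zero other than the origin. Hence there is $c_0>0$ with
$$\max_{v\in\Sigma}\varphi_v(\zeta)\ge c_0|\zeta|.\tag{6}$$
We use the maximum norm on $\mathbb R^2$. All squares are closed and parallel to the axes.

**Definition 3.** Let $\ell\ge1$. An element $\rho\in K$ is an *$\ell$-fraction* if $e\rho\in\mathcal O$ for some nonzero $e\in\mathcal O$ with $\nu(e)\le\ell$. Its *region* is
$$Z(\rho)=\{\zeta\in\mathbb R^2:\ \varphi_v(\zeta)+\log\|\chi_v-\rho\|_v\le\ell\ \text{ for all }v\in\Sigma\},$$
where $\log0=-\infty$.

**Example 3.** Let $\alpha=3$ and $\beta=2$. If the binary digits of $3^p$ in positions $q-1,\dots,q-r$ are zero, then $0\le3^p-y2^q<2^{q-r}$ for an integer $y$. The region of $\rho=y2^q/3^p$ contains $(p,q)$ and $(p,q-r)$. Thus a long run of zeros gives a large region.

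**Lemma 4.** *There is a constant $C_0\ge1$ with the following property. Let $Q$ be a square of side $R$. If $k\ge2$ distinct $\ell$-fractions $\rho_i$ satisfy $\operatorname{diam}(Z(\rho_i)\cap Q)\ge r>0$, then $r\le C_0R/k+O_k(\ell)$.*

*Proof.* Choose $\zeta_i,\zeta_i'\in Z(\rho_i)\cap Q$ at distance at least $r$. By (6), some place $v_i$ has $\varphi_{v_i}(\zeta'_i-\zeta_i)\ge c_0r$. Writing $[\cdot]$ for an indicator, we get
$$\varphi_v(\zeta_i)+\log\|\chi_v-\rho_i\|_v\le\ell-c_0r\,[v=v_i].\tag{7}$$
Let $e_i$ be a denominator of $\rho_i$ as in Definition 3. By Fact 1, some unit multiple $a_i$ of $e_i$ satisfies
$$\log\|a_i\|_v=\varphi_v(\zeta_i)+c_0r\big([v=v_i]-1/\sigma\big)+\nu(e_i)/\sigma+O(1)\qquad(v\in\Sigma),$$
because the main terms on the right sum to $\nu(e_i)$. Put $y_i=a_i\rho_i\in\mathcal O$. By (7),
$$\log\|a_i\chi_v-y_i\|_v\le-c_0r/\sigma+O(\ell).$$
We also have $r\le R$, $\varphi_v(\zeta_i)=\varphi_v(\zeta_1)+O(R)$ and $\sum_v\varphi_v(\zeta_1)=0$. Hence $\nu(a)=O(R+\ell)$, with a constant independent of $k$. Apply Lemma 3. ∎

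### 4.2 Clean squares

**Definition 4.** Put $\delta=1/(32C_0)$. For a given $\ell$, a square $Q$ of side $R$ is *clean* if $\operatorname{diam}(Z(\rho)\cap Q)<\delta R$ for every $\ell$-fraction $\rho$. The empty set has diameter 0.

The error term in Lemma 4 restricts its use to bounded $k$. We therefore pass from one scale to the next by a bounded factor.

**Lemma 5.** *For every sufficiently large integer $m$ there is $C(m)$ such that the following holds. If a clean square of side $R\ge C(m)\ell$ is cut into $m^2$ equal squares, at least half of them are clean.*

*Proof.* Let $Q$ be the square, and put $k^*=\lfloor2C_0m/\delta\rfloor+1$. Choose $C(m)$ so that the error term in Lemma 4 is at most $C_0R/k$ for all $k\le k^*$.

Consider the $\ell$-fractions with $\operatorname{diam}(Z(\rho)\cap Q)\ge\delta R/m$. By Lemma 4 there are fewer than $k^*$ of them. If $d_1\ge d_2\ge\cdots$ are these diameters, Lemma 4 and the cleanness of $Q$ give
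$$d_k\le R\min(\delta,2C_0/k).$$
Every subsquare that is not clean meets one of these regions. The number of such subsquares is thus at most
$$\sum_k\Big(\frac{md_k}{R}+2\Big)^2\le8k^*+2m^2\int_0^\infty\min(\delta,2C_0/x)^2\,dx=8k^*+8C_0\delta m^2=8k^*+\frac{m^2}{4}.$$
Since $k^*=O(m)$, this is at most $m^2/2$ for large $m$. ∎

**Proposition 3.** *Let $0\le\kappa<\theta$ and $0<\varepsilon<1$. There are $\theta'<\theta$ and an integer $C$ with the following property. For all integers $\ell\ge1$, $r\ge C\ell$ and $N\ge Cr$, the rectangle $[0,N]\times[\kappa N,\theta'N]$ contains at least $C^{-1}(N/r)^{2-\varepsilon}$ clean squares of side $r$. They are cells of a single grid with integer vertices.*

*Proof.* We first find one large clean square. This step is a version of the known fact that small multiples of $3^p$ have no very long run of binary zeros [7, Lemma 4.1].

Let $v_0$ be the place of the inclusion $K\subset\mathbb C$. Since $|\alpha|$ is maximal, $\varphi_v(1,\theta)\le0$ for all $v\in\Sigma_1$. By (6), some $v_1\notin\Sigma_1$ has $\varphi_{v_1}(1,\theta)>0$. Take a point $(p,q)$ close to $(1,\theta)$ with $p<1$ and $\kappa<q<\theta p$. Both $\varphi_{v_0}$ and $\varphi_{v_1}$ are positive there. So there are $\theta'<\theta$, $c_1>0$ and a square $Q^*\subset(0,1)\times(\kappa,\theta')$ on which both forms are at least $c_1$.

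On $Z(0)$ we have $\varphi_{v_0}\le\ell$, and on $Z(1)$ we have $\varphi_{v_1}\le\ell$. For large $C$, these two regions therefore miss $NQ^*$.

Now let $\rho\ne0,1$ be an $\ell$-fraction with denominator $e$, and let $\zeta,\zeta'\in Z(\rho)\cap NQ^*$. Arguing as for (7) and summing over $v$ gives
$$\Lambda:=\sum_{v\in\Sigma}\log\|\chi_v-\rho\|_v\le\sigma\ell-c_0|\zeta-\zeta'|.$$
The vector $X=(e,-e\rho,e(\rho-1))$ has nonzero coordinates and sum zero. From $\zeta\in Z(\rho)$ we get $\nu(X)=O(N)$. At each place, one of the last two coordinates is $\pm e(\chi_v-\rho)$. Bounding the other by the maximum gives
$$\sum_i\nu(X_i)\le2\ell+\Lambda+\nu(X).$$
Fact 2 now yields $\Lambda\ge-\eta\,\nu(X)-O_\eta(\ell)$ for every $0<\eta<1$. Consequently,
$$|\zeta-\zeta'|\le O(\eta N)+O_\eta(\ell).\tag{8}$$

Fix $m\ge2^{1/\varepsilon}$ large enough for Lemma 5. Let $Q\subset NQ^*$ be a square with integer vertices and side $R=rm^j$, with $j\ge0$ maximal. For large $C$ it exists, and $R\ge c_2N/m$, where $c_2>0$ depends only on $Q^*$. Choose first $\eta$ small and then $C\ge C(m)$ large. By (8), $Q$ is clean. Applying Lemma 5 at $j$ successive scales gives at least
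$$(m^2/2)^j\ge(R/r)^{2-\varepsilon}$$
clean cells of side $r$. Enlarging $C$ completes the proof. ∎

## 5 Lower bounds for base conversion

### 5.1 Windows of the output

Fix a trim deterministic automaton for $L'$. Let $1\le r\le q\le|w'|$. The *$(q,r)$-window* of $w'\in L'$ consists of the length $|w'|$, the state in which position $q-1$ is read, and the symbols in positions $q-1,\dots,q-r$.

**Lemma 6.** *Let $\beta=\operatorname{ind}(L')$ be a Pisot or Salem number. There are an integer $D\ge1$ and constants $C'$ and $0\le\kappa_0<1$ with the following property. Suppose two strings of $L'$ of length $m\ge2$ have the same $(q,r)$-window, where $q-r\ge\kappa_0m$. Then the difference $\Delta$ of their values satisfies*
$$|\Delta-y\beta^q|\le m^{C'}\beta^{q-r}$$
*for some $y\in D^{-1}\mathbb Z[\beta]$ whose images under the nonidentity embeddings of $\mathbb Q(\beta)$ have modulus at most $m^{C'}$. For $\mathcal S'=\mathcal S_b$ one can take $\kappa_0=0$.*

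*Proof.* For $\mathcal S_b$, let $y$ be the difference of the integers spelled by the digits in positions at least $q$.

In general, choose $\beta_1\in(1,\beta)$ larger than all moduli of eigenvalues that are below $\beta$. Choose $\pi$ so that all eigenvalues of modulus $\beta$ have $\pi$-th power $\beta^\pi$. On each residue class modulo $\pi$, the sequence $G_{s,a}$ of this automaton is a rational recurrence sequence. The polynomial that multiplies its root $\beta^\pi$ has coefficients in $\mathbb Q(\beta)$. Hence
$$G_{s,a}(i)=P(i)\beta^i+O(\beta_1^i),$$
where $P$ depends on $s$, $a$ and $i\bmod\pi$, and has coefficients in $D^{-1}\mathbb Z[\beta]$ for a fixed $D$.

Subtract the two instances of (3). The constant terms and the terms inside the window cancel. The positions below $q-r$ contribute at most $m^{O(1)}\beta^{q-r}$ in modulus. The positions from $q$ upwards contribute $y\beta^q+O(\beta_1^m)$, where
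$$y=\sum_{q\le i<m}\big(P_i(i)-\tilde P_i(i)\big)\beta^{i-q}$$
and $P_i,\tilde P_i$ are the polynomials for the two strings at position $i$. The other conjugates of $\beta$ have modulus at most 1, which gives the bound on the images of $y$. Take $\kappa_0=\log\beta_1/\log\beta$, so that $\beta_1^m\le\beta^{q-r}$. ∎

### 5.2 Charging reads to clean squares

**Proposition 4.** *Let $\beta=\operatorname{ind}(L')$ be a Pisot or Salem number. Let $\mathcal S$ have a switch of length $t$ with a root $\alpha$ that is independent of $\beta$, has maximal modulus among its conjugates, and satisfies $|\alpha|\ge2$. Assume that $\mathcal S'=\mathcal S_b$ or that $\alpha=\operatorname{ind}(L)^t$. Then for every $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and $\log n\le S\le n$, every randomized program of space $S$ for the conversion has time*
$$T\ge c\,n\,(n/S)^{1-\varepsilon}.\tag{9}$$

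*Proof.* We may assume $\varepsilon<1$. We use the notation of §4 and the inputs $w(\omega)$ of (4), with the largest $N$ that fits. Thus $N=\Theta(n)$. Let $P$ be the minimal polynomial of the weight sequence $g$, and let $d$ be its degree.

*Parameters.* We have $2\le|\alpha|\le\operatorname{ind}(L)^t$. By (1), every correct output has length
$$m=Nt\log\operatorname{ind}(L)/\log\beta+O(\log N)\ \ge\ \theta N-O(\log N).$$
If $\alpha=\operatorname{ind}(L)^t$, then $m=\theta N+O(\log N)$. If $\mathcal S'=\mathcal S_b$, then $\kappa_0=0$. In both cases there is $\kappa\in[0,\theta)$ with $\kappa_0m\le\kappa N$ for large $N$. Take $C$ and $\theta'$ from Proposition 3. For large $N$ we also have $\theta'N\le m$. Put
$$k=\lceil C_1S\rceil,\qquad\ell=C_2k,\qquad r=C\ell,$$
where $C_1$ and $C_2$ are large integer constants, so that in particular $r\ge k+d$.

Suppose first that $N<Cr$. Then $S=\Omega(n)$, and it suffices to show $T\ge N-1$. On the inputs $w(\omega)$ each read has at most two possible answers. A deterministic program therefore has at most $2^T$ different outputs. It is correct on at most $2^T$ of the $2^N$ inputs, because the conversion is injective. This gives $T\ge N-1$.

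Now assume $N\ge Cr$. Let $Q=[p,p+r]\times[q-r,q]$ be one of the clean cells of Proposition 3. We *charge* a read to $Q$ if

- it reads a symbol of a factor $x_{\omega_i}$ with $p\le i<p+r$, and
- it occurs between the writing of output positions $q-1$ and $q-r$.

Nothing is charged to $Q$ if the output is shorter than $q$. Each read is charged to at most one cell.

Put $\eta=2^{-d-2}/d$. We claim that, for uniform $\omega$ and a random program, the expected charge of $Q$ is at least $\eta k$. Summing over the clean cells then gives
$$T\ge\eta k\,C^{-1}(N/r)^{2-\varepsilon}=\Omega\big(S(n/S)^{2-\varepsilon}\big),$$
which is (9). Suppose that the claim fails for $Q$.

*Few reads give a collision.* For $j=0,\dots,d-1$, draw a program and a uniform vector $\omega^{(j)}$. Draw also one uniform $\xi\in\{0,1\}^k$. All these choices are independent. In run $j$, overwrite the bits $p+j,\dots,p+j+k-1$ of $\omega^{(j)}$ by $\xi$, and execute the $j$-th program on the resulting input.

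All $d$ runs are correct with probability at least $2^{-d}$. Each input is uniformly distributed. By Markov's inequality, the total charge of $Q$ over the $d$ runs exceeds $k/2$ with probability at most $2d\eta=2^{-d-1}$. Call $\xi$ *good* if all runs are correct and this total is at most $k/2$. We can fix the programs and the vectors $\omega^{(j)}$ so that at least $2^{k-d-1}$ values of $\xi$ are good.

For a good $\xi$, record the following data:

- for each run, the node that writes position $q-1$;
- for each run, the output length and the state belonging to its $(q,r)$-window;
- in order, the bit of $\xi$ consulted by each charged read of an overwritten factor, padded to a list of $\lfloor k/2\rfloor$ bits.

These data determine all $d$ windows. Indeed, restart each run at its recorded node and continue until $r$ symbols have been written. Reads of overwritten factors are answered from the list, and all other input symbols are fixed.

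There are at most $2^{k/2}(2^S\cdot O(N))^d$ possible records. Since $N\le2^S$, this is less than $2^{k-d-1}$ when $C_1$ is large. So two good values $\xi\ne\xi'$ give the same window in every run.

*A collision gives a large region.* Put $E(X)=\sum_{i<k}(\xi_i-\xi'_i)X^i$. Its coefficients lie in $\{-1,0,1\}$ and $|\alpha|\ge2$, so $E(\alpha)\ne0$. By (4), the two values in run $j$ differ by
$$\Delta_j=\sum_{i<k}(\xi_i-\xi_i')\,g(p+j+i).$$
Lemma 6 gives $y_j\in D^{-1}\mathbb Z[\beta]$, with images of modulus $N^{O(1)}$ under the nonidentity embeddings, such that
$$|\Delta_j-y_j\beta^q|\le N^{O(1)}\beta^{q-r}.\tag{10}$$

Write $P(X)/(X-\alpha)=\sum_{j<d}f_jX^j$, where $f_j\in\mathbb Z[\alpha]$. The sequence $\sum_jf_j\,g(i+j)$ is annihilated by $X-\alpha$, and it is nonzero by the minimality of $P$. It therefore equals $\gamma\alpha^i$ for a fixed nonzero algebraic integer $\gamma\in K$. Define
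$$e=\gamma E(\alpha),\qquad Y=\sum_{j<d}f_jy_j,\qquad\rho=\frac{Y\beta^q}{e\,\alpha^p}.$$
Then $\sum_jf_j\Delta_j=e\alpha^p$.

The number $e$ is a nonzero algebraic integer whose conjugates have modulus $2^{O(k)}$. By the product formula, $\big|\log\|e\|_v\big|=O(k)$ for every $v$. Since $De\rho\in\mathcal O$, the number $\rho$ is an $\ell$-fraction when $C_2$ is large.

Let $q'\in\{q-r,q\}$. The quantity $\varphi_v(p,q')+\log\|\chi_v-\rho\|_v$ equals $\log\|\alpha^p\beta^{-q'}(\chi_v-\rho)\|_v$, and
$$\alpha^p\beta^{-q'}(\chi_v-\rho)=\begin{cases}e^{-1}\beta^{-q'}\sum_jf_j(\Delta_j-y_j\beta^q)&\text{if }v\in\Sigma_1,\\[2pt]-e^{-1}\,Y\beta^{q-q'}&\text{if }v\notin\Sigma_1.\end{cases}$$
In the first case the embedding fixes $\mathbb Q(\beta)$, so (10) applies. In the second case $v$ is finite, or its embedding sends $\beta$ to another conjugate. Then $\|\beta\|_v\le1$ and $\|Y\|_v\le N^{O(1)}$.

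In both cases the quantity is at most $O(k+\log N)=O(k)$, with a constant that does not depend on $\ell$ or $r$. For large $C_2$ it is at most $\ell$. Thus $Z(\rho)$ contains the corners $(p,q-r)$ and $(p,q)$ of $Q$. This contradicts the cleanness of $Q$, and proves the claim. ∎

**Remark 1.** The proof also applies when the output is written from right to left. One records the node that writes position $q-r$ instead.

### 5.3 The tradeoff theorems

**Theorem 1** (The irrational ratio theorem)**.** *Let $\mathcal S$ and $\mathcal S'$ be ANSs such that $\operatorname{ind}(L)>1$ and $\operatorname{ind}(L')$ is a Pisot or Salem number. Suppose that the compression ratio $\log\operatorname{ind}(L)/\log\operatorname{ind}(L')$ is irrational. Then, for every $\varepsilon>0$ and $\log n\le S\le n$, randomized programs of space $S$ for the base conversion need time $\Omega(n(n/S)^{1-\varepsilon})$.*

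*Proof.* By Lemma 1, some switch of length $t$ has the root $\alpha=\operatorname{ind}(L)^t\ge2$. Its conjugates are $t$-th powers of eigenvalues, so its modulus is maximal. It is independent of $\operatorname{ind}(L')$ because the ratio is irrational. Apply Proposition 4. ∎

**Theorem 2** (The dichotomy theorem)**.** *For every ANS $\mathcal S$ and integer $b\ge2$, exactly one of the following holds for the conversion from $\mathcal S$ to $\mathcal S_b$, and it is decidable which.*

(i) *The ANS is $b$-aligned, and there are programs of space $O(\log n)$ and time $O(n)$.*

(ii) *The ANS is not $b$-aligned. For every $\varepsilon>0$ and $\log n\le S\le n$, randomized programs of space $S$ need time $\Omega(n(n/S)^{1-\varepsilon})$, and there are deterministic programs of space $O(S)$ and time $O(n^2/S)$.*

*Proof.* Propositions 1 and 2 give the upper bounds and decidability. Suppose that a switch has a root independent of $b$. Its conjugates are also roots, and they are independent of $b$ because $b$ is rational. Choose one of maximal modulus. It is not a root of unity, so its modulus exceeds 1 by Kronecker's theorem. By Lemma 1(ii) we may replace it by a power of modulus at least 2. Apply Proposition 4. ∎

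In particular, being $b$-aligned does not depend on the automaton chosen for $L$. Example 2 shows that a rational compression ratio does not ensure case (i).

**Corollary 1** (Radix conversion)**.** *Let $a,b\ge2$ be independent integers, $\varepsilon>0$ and $\log n\le S\le n$. A randomized program of space $S$ that converts integers of at most $n$ digits from base $a$ to base $b$ needs time $\Omega(n(n/S)^{1-\varepsilon})$. Hence $TS\ge n^{2-o(1)}$, time $n^{1+o(1)}$ requires space $n^{1-o(1)}$, and linear time requires linear space.*

*Proof.* Apply Theorem 1 to $\mathcal S_a$ and $\mathcal S_b$. ∎

## 6 Conclusion

We determined, up to $\varepsilon$ in the exponent, the time–space cost of compressing a regular language to an integer base on branching programs with sequential output. Unless the ANS is aligned with the base, an algorithm running in quasi-linear time needs almost as much memory as the text occupies. For such languages, fast compression in small memory must give up the exact rank, as the block-based method of [14] does. Theorem 1 gives the same lower bound for decompression from an integer base into a language of Pisot or Salem index, when the ratio is irrational.

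Three questions remain open here. The first is whether the $\varepsilon$ can be removed; it arises from the loss of half the squares at each scale in Lemma 5. The second is whether Theorem 1 holds when $\operatorname{ind}(L')$ has a second conjugate outside the unit circle, where the proof of Lemma 6 fails. The third is whether the lower bound survives when output digits may be produced in an arbitrary order.
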